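# Compositions of Maximal Order with Two Function Values for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deep and Argyros obtained a sixth-order method from two values of a function and two values of its first derivative. We determine the highest order obtainable from two function values and $b\ge2$ first-derivative values. For deterministic methods without memory, at simple roots of smooth real functions, it is $8$ for $b=2$ and exactly $b^2+b+1$ for every $b\ge3$. The upper bound allows arbitrary adaptive rules. The methods attaining it solve auxiliary algebraic equations, which need no further evaluations. For $a$ function values and $b\ge a$ derivative values, we show that the maximal order lies between $(2\lfloor b/a\rfloor)^a$ and $((2a+2b-1)/a)^a$. It is therefore asymptotic to $(2b/a)^a$ for fixed $a$.

**Keywords:** nonlinear equations; multipoint methods; Gaussian quadrature; maximal order of convergence; efficiency

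## 1. Introduction

We consider the computation of a simple root $\psi$ of
$$f(x)=0,$$
where $f$ is a smooth real function on an open interval $\mathcal D$. Newton's method has order two and uses one value each of $f$ and $f'$. These values may have very different costs, so we count them separately. Let $P(a,b)$ be the maximal order of a deterministic method without memory that uses $a$ values of $f$ and $b$ values of $f'$ per iteration.

Deep and Argyros [1, Theorem 1] proved that the composition
$$\begin{aligned}
y&=x-\frac{f(x)}{f'(x)},\qquad z=x-\frac{f(x)}2\Big(\frac1{f'(x)}+\frac1{f'(y)}\Big),\\
x^+&=z-\frac{2f(z)f'(y)}{2f'(x)f'(y)+f'(y)^2-f'(x)^2}
\end{aligned}\tag{1}$$
has order six. It needs two values of $f$ and two of $f'$. Kou and Li [2] had reached the same order with these counts by extending Jarratt's fourth-order method [3].

Brent [4] attained order $2b$ with one value of $f$ and $b$ values of $f'$. Two of his steps in succession give $P(2,b)\ge4\lfloor b/2\rfloor\lceil b/2\rceil$.

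Kung and Traub [5] attained order $2^{n-1}$ with $n$ evaluations, at most one of them a derivative, and conjectured that this order is maximal. Woźniakowski [6] proved the conjecture for Hermitian information, and Colbrook [7] recently proved it in general. Hence $P(a,b)\le2^{a+b-1}$. Castro Marín [8] obtained a smaller bound under the restriction that $f$ is evaluated wherever $f'$ is.

For two function values, these results leave a gap between quadratic and exponential growth in $b$. We close it by proving
$$P(2,2)=8,\qquad P(2,b)=b^2+b+1\quad(b\ge3).$$
We also prove
$$\big(2\lfloor b/a\rfloor\big)^a\le P(a,b)\le\Big(\frac{2a+2b-1}{a}\Big)^a\qquad(b\ge a\ge1).$$

The constructions build on Brent's idea of placing nearly Gaussian nodes one at a time [4]. The upper bounds use Colbrook's device of keeping the root away from finite sets determined by the earlier answers [7], and a gluing argument that goes back to Brent, Winograd and Wolfe [9]. The new ingredients are corrected moment equations, which reuse the first function value, and an analysis of the nodes according to their distance from the root.

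Section 2 gives definitions and auxiliary results. Sections 3 and 4 develop the methods. Section 5 proves the general upper bound, and Section 6 the exact bound for two function values. Section 7 compares the results, and Section 8 concludes.

## 2. Preliminaries

**Definition 1.** *A method of type $(a,b)$ starts from a real number $x$, requests one after another at most $a$ values of $f$ and at most $b$ values of $f'$, and returns a real number $x^+$. The kind and the real node of each request, and the output, are arbitrary fixed functions of $x$ and the answers received so far.*

**Definition 2.** *The method has order $p$ if, for every open interval $\mathcal D$, every $f\in C^\infty(\mathcal D)$ and every simple root $\psi$, the step is defined, with nodes in $\mathcal D$, for all $x\ne\psi$ close to $\psi$, and $x^+-\psi=O(|x-\psi|^p)$. Constants may depend on $f$. The supremum of these orders over methods of type $(a,b)$ is $P(a,b)$.*

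Our upper bounds are witnessed by analytic functions, so all results also hold for the analytic class.

**Lemma 1.** *Let $Z$ be a set of $\kappa$ nonnegative integers. A nonzero real polynomial orthogonal on $[0,1]$ to all $s^j$, $j\in Z$, changes sign at least $\kappa$ times in $(0,1)$. There is a unique monic polynomial $R_Z$ of degree $\kappa$ with this orthogonality, and its zeros are simple and lie in $(0,1)$.*

**Proof.** Suppose there are $r<\kappa$ sign changes. By Descartes' rule, some combination of $r+1$ of the powers changes sign at exactly these points, which contradicts orthogonality. The polynomial $R_Z$ exists and is unique because the Cauchy matrix $(1/(i+j+1))_{0\le i<\kappa,\,j\in Z}$ is invertible. □

A valuation will keep track of orders of magnitude in Sections 5 and 6. Fix a sequence $e=(e_\nu)$ in $(0,1)$ tending to zero and a free ultrafilter $\mathcal U$. The ultrapower $K=\mathbb C^{\mathbb N}/\mathcal U$ is algebraically closed. Put
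$$v(z)=\log|z|/\log e,\qquad v(0)=\infty,$$
with values in the hyperreal numbers modulo infinitesimals, an ordered group containing $\mathbb R$. Then $v$ is a non-Archimedean valuation that vanishes on $\mathbb C\setminus\{0\}$. We call $v(z)$ the *depth* of $z$, and write $\mathcal O=\{z:v(z)\ge0\}$.

For a nonzero $g\in K[t]$, let $v(g)$ be the least valuation of its coefficients. By Gauss's lemma,
$$v(g(0))-v(g)=\sum_{g(\zeta)=0}\max\{0,v(\zeta)\}.\tag{2}$$
Zeros and nodes are always counted with multiplicity. The next fact is standard.

**Lemma 2.** *If $g$ has $\mu\ge1$ zeros in a disc $\{v\ge\delta\}$ or $\{v>\delta\}$, then $g'$ has exactly $\mu-1$ zeros there.*

**Proof.** Write $g=\sum g_jt^j$. By the Newton polygon, $\mu$ is the largest, respectively smallest, index minimizing $v(g_j)+j\delta$. Now use $v(j)=0$ for $j\ge1$. □

**Lemma 3.** *Let $|Z|=\kappa$ and $\sigma\ge0$. Suppose $\pi\in K[s]$ has degree $\kappa$, $v(\pi)=0$, and $v(\int_0^1\pi s^j\,ds)>\sigma$ for $j\in Z$. Then the zeros $\zeta_i$ of $\pi$ can be matched with the zeros $\theta_i$ of $R_Z$ so that $v(\zeta_i-\theta_i)>\sigma$.*

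**Proof.** Write $\pi=cR_Z+\pi_1$ with $\deg\pi_1<\kappa$. Inverting the Cauchy matrix gives $v(\pi_1)>\sigma$, so $v(c)=0$. In the residue field, the $\zeta_i$ therefore reduce to the distinct numbers $\theta_i$. Hence $v(\zeta_i-\theta_i)=v(R_Z(\zeta_i))=v(\pi_1(\zeta_i))>\sigma$. □

## 3. Development of an Eighth Order Method

In this section and the next, $e=|x-\psi|$ tends to zero, and $X\asymp Y$ means that $X/Y$ and $Y/X$ are bounded. A method that finds a zero of $f$ returns it at once.

We first keep the evaluation counts of (1). Put
$$y=x-\frac{f(x)}{f'(x)},\qquad w=y-\frac{f(x)f(y)}{f'(x)(f(x)-2f(y))},\qquad z=\frac{y+w}2+\frac{(w-y)^2}{4(y-x)}.$$
Let $Q$ be the polynomial of degree at most three that matches the four values $f(x),f'(x),f(y),f'(z)$, and set
$$x^+=w-Q(w)/Q'(w).\tag{3}$$

**Theorem 1.** *Method (3), of type $(2,2)$, has order eight.*

**Proof.** The point $w$ is Ostrowski's iterate [10], so $w-\psi=O(e^4)$. Write $f=R+N\phi$, where $\deg R\le2$, $N=(t-x)^2(t-y)$ and $\phi(t)=f[x,x,y,t]$. Since $N'(z)\asymp e^2$, we have $Q=R+cN$ with $c=\phi(z)+\phi'(z)N(z)/N'(z)$.

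Let $H=(w-y)/2=O(e^2)$, so that $z-y=H+H^2/(y-x)$. Then
$$\frac{N(z)}{N'(z)}=(z-y)-\frac{2(z-y)^2}{z-x}+O(e^4)=H-\frac{H^2}{y-x}+O(e^4)=\psi-z+O(e^4).$$
Thus $c=\phi(\psi)+O(e^4)$ and $Q(\psi)=N(\psi)(c-\phi(\psi))=O(e^8)$. The coefficients of $Q$ are bounded and $Q'(w)\to f'(\psi)$. Therefore $x^+-\psi=O(|Q(\psi)|+|w-\psi|^2)=O(e^8)$. □

The efficiency index rises from $6^{1/4}\approx1.565$ to $8^{1/4}\approx1.682$.

## 4. Development of Methods of Order $b^2+b+1$

The methods are composed of *stages*. A stage starts with a point $u$ at which $f$ is known, and a nonconstant monic polynomial $\omega$ with distinct zeros at which $f'$ is known. It evaluates $f'$ at $m\ge0$ new nodes $z_1,\dots,z_m$. Let $\theta_1,\dots,\theta_m$ be the Gauss nodes on $[0,1]$ for a weight $W$, which will be $1$ or $s$.

For $i=0,\dots,m$, put $\Omega_i=\omega\prod_{r\le i}(t-z_r)$. Let $Q_i$ be the polynomial of degree at most $\deg\Omega_i$ with $Q_i(u)=f(u)$ and $Q_i'=f'$ at the zeros of $\Omega_i$. Let $w_i$ be its zero nearest to $u$. If $i<m$, solve
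$$\int_u^{w_i}\Omega\,\varphi_j\,dt=0\quad(0\le j<m-i),\qquad \Omega=\Omega_i\prod_{r=i+1}^m(t-\zeta_r),\tag{4}$$
for $\zeta_{i+1},\dots,\zeta_m$. Take the real solution nearest to $(u+\theta_r(w_i-u))_{r>i}$, and set $z_{i+1}=\zeta_{i+1}$.

In a *plain* stage, $\varphi_j=(t-u)^j$. In a *corrected* stage,
$$\varphi_j=(t-u)^j-\frac{C_j}{C_{j+1}}(t-u)^{j+1},\qquad C_j=\int_u^x\Omega(t)(t-u)^j\,dt.\tag{5}$$

**Lemma 4.** *Put $h=|u-\psi|>0$ and $E=|\omega(\psi)|$. Suppose that $u$ and the zeros of $\omega$ are within $O(e)$ of $\psi$, that $h=O(E)$, and that $\omega(u+s(\psi-u))/\omega(\psi)\to W(s)$ coefficientwise. For a corrected stage, suppose also that $hC_j/C_{j+1}\to0$ for each $j$, uniformly for complex nodes $z_r,\zeta_r=u+O(h)$.*

*Then the stage is defined for small $e$, the nodes satisfy $z_r=u+(\theta_r+o(1))(\psi-u)$, and, with $\Omega=\Omega_m$,*
$$\int_u^\psi\Omega\varphi_j\,dt=O(E^2h^{2m})\qquad(j\ge0).\tag{6}$$
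*For a plain stage, $w_m-\psi=O(E^2h^{2m})$.*

**Proof.** Suppose that $z_1,\dots,z_i$ have the stated form. Since $W(\theta_r)\ne0$, the zeros of $\Omega_i$ are distinct, and
$$f(t)-Q_i(t)=\int_u^t\Omega_iq_i.\tag{7}$$
Here $q_i$ is a divided difference of $f'$, so each of its derivatives is uniformly bounded near $\psi$. Thus $Q_i'=f'(\psi)+o(1)$ within $O(e)$ of $\psi$, and $w_i-\psi=O(|Q_i(\psi)|)=O(Eh^{i+1})$.

Substitute $t=u+s(\psi-u)$ in (4), and let $\xi_1,\dots,\xi_m$ be the new coordinates of the nodes. The upper limit becomes $\lambda_i=1+O(Eh^i)$. After division by $\omega(\psi)(\psi-u)^{m+j+1}$, the equations read $G_j(\xi,\lambda_i)=0$, where
$$G_j(\xi,\lambda)\longrightarrow\int_0^\lambda W(s)\,s^j\prod_{r=1}^m(s-\xi_r)\,ds.$$
The convergence is uniform in a complex neighbourhood of $(\theta,1)$, so the derivatives converge too.

For $j<m$, the limit vanishes at $(\theta,1)$. By the Gauss formula, with weights $A_r>0$, its derivative with respect to $\xi_r$ at this point is
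$$-A_r\theta_r^j\prod_{r'\ne r}(\theta_r-\theta_{r'}).$$
For $j<m-i$ and $r>i$, these entries form a Vandermonde matrix times an invertible diagonal matrix. By the implicit function theorem, (4) has exactly one solution in a fixed neighbourhood of $(\theta_r)_{r>i}$. Moreover, the distance from any point of that neighbourhood to the solution is at most a constant times its residual. This proves the assertion about $z_{i+1}$.

Let $\xi^{(i)}$ be the full vector found at step $i$. Its residual in the system of step $i+1$ is $O(Eh^i)$, so $\xi^{(i+1)}-\xi^{(i)}=O(Eh^i)$. Hence the final vector $\xi$ satisfies $\xi-\xi^{(i)}=O(Eh^i)$. Taking $i=m-1-j$ gives $G_j(\xi,1)=O(Eh^{m-1-j})$, which is (6) for $j<m$. For $j\ge m$, the integral is $O(Eh^{2m+1})$ by direct estimation.

The last assertion follows from (7) on expanding $q_m$ about $u$ with remainder $O(|t-u|^m)$. □

Now let $b=k_1+\dots+k_a$ with all $k_c\ge1$, and compose $a$ plain stages. The first has $u=x$, $\omega=t-x$, $W=s$ and $m=k_1-1$. Stage $c\ge2$ takes the preceding $w_m$ as $u$ and the preceding $\Omega_m$ as $\omega$. It has $W=1$ and $m=k_c$. This method is of type $(a,b)$.

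**Theorem 2.** *The composition has order $2k_1\prod_{c=2}^a(2k_c+1)$.*

**Proof.** Let $E_c,h_c$ be the values of $E,h$ at the start of stage $c$, with index $a+1$ for the output. Lemma 4 applies to the first stage, where $E_1=h_1=e$. Whenever it applies to stage $c$, it gives
$$E_{c+1}\asymp E_ch_c^m,\qquad h_{c+1}=O(E_{c+1}^2).$$
Since $k_c\ge1$, we have $E_{c+1}=O(h_c)$, and so $h_{c+1}=o(h_c)$. All derivative nodes used so far lie at distance at least a constant times $h_c$ from $\psi$. Thus the lemma applies to the next stage with $W=1$. Finally, $E_2\asymp e^{k_1}$ and $E_{c+1}=O(E_c^{2k_c+1})$ for $c\ge2$. □

For $a=2$, one more power of $e$ can be gained. Put $k=\lceil b/2\rceil$ and $m=\lfloor b/2\rfloor$, so that $m\ge k-1$ and $2k(2m+1)=b(b+1)$. Run the first stage with $k_1=k$, followed by a *corrected* stage with $m$ nodes. With $\Omega=\Omega_m$, return the zero nearest to $u$ of
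$$Q(t)=Q_m(t)+\frac{f(x)-Q_m(x)}{C_0}\int_u^t\Omega.\tag{8}$$
This polynomial matches all $b+2$ data.

**Theorem 3.** *For $b\ge2$, method (8), of type $(2,b)$, has order $b^2+b+1$.*

**Proof.** In the second stage, $E\asymp e^k$ and $h=O(e^{2k})$. The polynomial $\omega(u+s(x-u))/(x-u)^k$ tends to a monic polynomial $\bar\omega$ of degree $k$. It vanishes at $1$, and the Gaussian choice of the first-stage nodes makes it orthogonal to $1,\dots,s^{k-2}$. It has at most $k-1$ sign changes in $(0,1)$, so by Lemma 1 it is orthogonal to no other power. Since $m\ge k-1$,
$$C_j/(x-u)^{b+1+j}\longrightarrow\int_0^1\bar\omega\,s^{m+j}\,ds\ne0,$$
uniformly for complex second-stage nodes $u+O(h)$. Hence $C_j\asymp e^{b+1+j}$, and Lemma 4 applies.

Write $B(q)=\int_u^\psi\Omega q$, $C(q)=\int_u^x\Omega q$ and $B_j=B((t-u)^j)$. By (7), the coefficient in (8) is $C(q_m)/C_0=O(1)$, and
$$-Q(\psi)=\Lambda(q_m),\qquad\text{where }\Lambda(q)=B(q)-B_0C(q)/C_0.$$
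By (5), $B(\varphi_i)/C_i=B_i/C_i-B_{i+1}/C_{i+1}$. Summing and using (6), we obtain for each fixed $j$
$$\Lambda((t-u)^j)=-\sum_{i<j}\frac{C_j}{C_i}B(\varphi_i)=O(eE^2h^{2m})=O(e^{b^2+b+1}).$$
A Taylor remainder $O(|t-u|^N)$ contributes $O(e^N)$ to $\Lambda$. Taking $N=b^2+b+1$ gives $Q(\psi)=O(e^N)$. Since $Q'=f'(\psi)+o(1)$ within $O(e)$ of $\psi$, the theorem follows. □

## 5. Upper Bound for Any Number of Function Values

Fix a method of type $(a,b)$ with $a\ge1$, and put $n=a+b$. We test it on functions defined on $(-1,1)$. By replacing inadmissible requests and appending unused ones, we may assume that its rules are always defined, that its nodes $t_1,\dots,t_n$ lie in $[-1,1]$, and that it makes exactly $a$ function requests and $b$ derivative requests. This changes no output that was already defined for such a function.

A polynomial is *invisible at time $i$* if it gives the answer zero to each of the first $i$ requests.

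Let $\Theta$ consist of $0$, $1$ and the zeros of all $R_Z$ with $Z\subset\{0,\dots,3n\}$. For $i<n$, let $T_i$ be the set of points
$$\frac{\theta t-\theta't'}{\theta-\theta'},\qquad t,t'\in\{t_1,\dots,t_{i+1}\},\quad\theta,\theta'\in\Theta,\quad\theta\ne\theta'.$$
In particular, $T_i$ contains $t_1,\dots,t_{i+1}$. To $T_{n-1}$ we add the zeros of one nonzero polynomial $g_*$ of degree at most $n$ that vanishes at the function nodes and whose derivative is divisible by $\prod(t-y)$, the product being over the derivative nodes. Finally, let $T_n=\{x^+\}$.

Each $T_i$ is determined by $x$ and the first $i$ answers. It has at most $M$ elements, where $M$ depends only on $n$.

Let $F$ and $\Psi$ be real polynomials with $F(\psi_0)=0$ and $\Psi(\psi_0)\ne0$, where $\psi_0\in(-1,1)$. Let $V=\{\Psi r:r\in\mathbb R[t],\ \deg r\le2n\}$ and $\|g\|=\max_{[-1,1]}\max(|g|,|g'|)$. For a run starting at $x=\psi_0+e$, put
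$$\rho_i(t)=\min\Big(e,\ \max\{|g(t)|:g\in V,\ \|g\|\le1,\ g\text{ invisible at time }i\}\Big).$$
The following lemma adapts the argument of [7].

**Lemma 5.** *For every $\eta>0$ there is $c'>0$ with the following property. For each small $e>0$, some $f\in F+V$ with $\|f-F\|\le\eta$ has a zero $\psi$ such that $|\psi-\psi_0|\le e/2$ and, in the run on $f$,*
$$\operatorname{dist}(\psi,T_i)\ge c'\rho_i(\psi)>0\qquad(0\le i\le n).$$

**Proof.** Fix a small $c\le1/(8M)$ and put $F_0=F$. Suppose $F_i$ and its zero $\psi_i$ have been chosen. Use $F_i$ for the first $i$ answers, and let $r_i=\rho_i(\psi_i)$, which is positive as shown below. Among $M+1$ equally spaced points we can choose $\psi_{i+1}$ with
$$|\psi_{i+1}-\psi_i|\le c^{i+1}r_i,\qquad\operatorname{dist}(\psi_{i+1},T_i)\ge c^{i+1}r_i/M.$$
A polynomial $g$ attaining the maximum in $\rho_i(\psi_i)$ has $|g(\psi_{i+1})|\ge r_i/2$. Put
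$$F_{i+1}=F_i-F_i(\psi_{i+1})\,g/g(\psi_{i+1}).$$
This preserves the first $i$ answers, and $\|F_{i+1}-F_i\|\le2c^{i+1}\|F_i\|$.

The functions $\rho_i$ are $1$-Lipschitz and decrease with $i$, so $r_{i+1}\le2r_i$. For $j>i$ it follows that $|\psi_j-\psi_{i+1}|\le4c^{i+2}r_i$, and hence
$$\operatorname{dist}(\psi_j,T_i)\ge c^{i+1}r_i/(2M).$$
In particular, $\psi_j\notin\{t_1,\dots,t_j\}$. Also $|\psi_j-\psi_0|\le e/2$, so the polynomial $\Psi\prod_{l\le j}(t-t_l)^2$ shows inductively that $r_j>0$.

Take $f=F_{n+1}$ and $\psi=\psi_{n+1}$. Then $\rho_i(\psi)\le2r_i$, and $\|f-F\|\le\eta$ if $c$ is small enough. □

Apply Lemma 5 along a sequence $e\to0$, regard all resulting quantities as elements of $K$, and **move the origin to $\psi$**. The kinds of the requests are constant along the ultrafilter. All nodes are nonzero and have nonnegative depth. Put $p_i=v(\rho_i(0))\ge1$.

**Lemma 6.** *The following statements hold.*

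*(A) If $0\ne g\in K[t]$ is invisible at time $i$, then $p_i\le\max\{1,\,v(g(0))-v(g)\}$.*

*(B) Every point of $T_i$ has depth at most $p_i$.*

*(C) If a real number $P$ satisfies $p_n\le P$ for all choices above, then the method has no order greater than $P$.*

**Proof.** (A) Normalize $g$ so that $v(g)=0$. With products over the first $i$ nodes, put
$$N_1=t\prod_{v(t_l)>0}(t-t_l)^2,\qquad N_2=\Psi\prod_{v(t_l)=0}(t-t_l)^2.$$
The monic polynomial $N_1$ reduces to a power of $t$, and $N_2(0)$ is a unit of $\mathcal O$. Hence there is $r\in\mathcal O[t]$ with $\deg r<\deg N_1$ and $N_2r\equiv g\pmod{N_1}$.

The polynomial $N_2r\in\mathcal O[t]$ is invisible and takes the value $g(0)$ at $0$. Its real and imaginary parts lie in $V$ and are invisible, because the nodes are real. Use the part that is larger at $0$, after normalization, in the definition of $\rho_i$.

(B) This is Lemma 5.

(C) Let $q>P$. By (B), $v(x^+)\le P$. In the original coordinates, Lemma 5 therefore gives $|x^+-\psi|>|x-\psi|^q>0$ for arbitrarily small $e$.

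Use this repeatedly, starting with $F=t$ and $\Psi=1$. In each later round, let $F$ be the preceding $f$, and let $\Psi$ be the product of $(t-t_l)^2$ over all earlier nodes. The earlier runs are then unchanged.

After each round, choose a closed interval of length at most $e$, centred at the current root, that contains no node used so far and on which the strict inequalities above persist. Take the later values of $e$ so small that the intervals are nested and $e\to0$. In round $j$, take $\eta$ so small that the correction is at most $2^{-j}/10$ on the complex disc $|t|\le2$.

The limit $f$ is analytic, satisfies $f'\ge1/2$ on $[-1,1]$, and has its root $\psi$ in all the intervals. Thus $|x^+-\psi|>|x-\psi|^q$ along a sequence $x\to\psi$, and no order greater than $q$ is possible. □

**Theorem 4.** *For all $a\ge1$ and $b\ge0$, we have $P(a,b)\le((2a+2b-1)/a)^a$.*

**Proof.** Let $D_1<\dots<D_r$ be the distinct depths of the function nodes, and put $D_0=-\infty$ and $D_{r+1}=\infty$. Suppose that $a_c$ function nodes and $k_c$ derivative nodes have depth $D_c$. Let $l_c$ be the number of derivative nodes with depth strictly between $D_c$ and $D_{c+1}$. Before the first function request, the constant $1$ is invisible. So $D_1\le1$ by (A) and (B).

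Fix $c$ with $1\le c\le r$. Let $G$ be the monic polynomial whose zeros are the nodes of depths $D_1,\dots,D_c$, with function nodes taken once and derivative nodes twice. Let $\Pi$ be the monic polynomial whose zeros are the remaining $L=l_0+\dots+l_c$ nodes of depth less than $D_{c+1}$. Choose $H\ne0$ of degree at most $L$ such that $\Pi$ divides $(GH)'$. Then $g=GH$ answers zero to every request of depth less than $D_{c+1}$.

We locate the zeros of $H$. If $\delta<D_c$, both discs $\{v\ge\delta\}$ and $\{v>\delta\}$ contain a zero of $G$. By Lemma 2, $g$ and $g'$ have equally many zeros of depth $\delta$. Each zero of $\Pi$ of depth less than $D_c$ is therefore matched by a zero of $H$ of the same depth.

At most $l_c$ zeros of $H$ remain. If one of them had depth greater than $D_c$, Lemma 2 would force at least $l_c+1$ such zeros of $g$, all belonging to $H$. So they all have depth at most $D_c$, and (2) gives
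$$v(g(0))-v(g)\le\sum_{j=1}^c(a_j+2k_j+l_{j-1})D_j+l_cD_c.\tag{9}$$

Put $U_1=1$, and let $U_{c+1}$ be the right side of (9) with each $D_j$ replaced by $U_j$. Apply (A) and (B) just before the first request of depth at least $D_{c+1}$. By induction, $D_{c+1}\le U_{c+1}$ for $c<r$. For $c=r$, (A) gives $p_n\le U_{r+1}$. Moreover,
$$U_2=a_1+2k_1+l_0+l_1,\qquad U_{c+1}\le(1+a_c+2k_c+l_{c-1}+l_c)U_c\quad(c\ge2).$$
These $r$ factors have sum at most $r-1+a+2b$. The arithmetic–geometric mean inequality and $r\le a$ give
$$p_n\le\Big(1+\frac{a+2b-1}r\Big)^r\le\Big(1+\frac{a+2b-1}a\Big)^a.$$
Now apply (C). □

Theorem 2 gives $P(a,b)\ge(2\lfloor b/a\rfloor)^a$ for $b\ge a$. Hence $P(a,b)\sim(2b/a)^a$ as $b\to\infty$ with $a$ fixed.

## 6. Maximal Order for Two Function Values

**Theorem 5.** *We have $P(2,2)=8$, and $P(2,b)=b^2+b+1$ for every $b\ge3$.*

**Proof.** By Theorems 1 and 3 and by (C), it suffices to show that
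$$p_n\le\max\{4b,\ b^2+b+1\}.$$
Let $x_1,x_2$ be the function nodes in order of request, with depths $d_1\le1$ and $d$. If $d\le1$, then (9) gives $p_n\le2b+2\le4b$. Assume from now on that $d>1$.

Call a derivative node *shallow* if its depth is at most $1$, and *deep* otherwise. Let $t_{\tau+1}$ be the first node of depth at least $d$. Then $p_\tau\ge d>1$ by (B).

Testing (A) with $1$ and $t-x_1$ shows that the first $\tau$ nodes include $x_1$ and the first derivative node $y_1$. The same tests show that $p_i=1$ just before the later of these two requests. By (B),
$$v(y_1-\theta x_1)\le1\qquad(\theta\in\Theta\setminus\{1\}).\tag{10}$$
In particular, $y_1$ is shallow.

*Step 1: moments of the shallow nodes.* Let $S$ be a family of shallow nodes containing $y_1$, and let $\omega_S$ be the monic polynomial with these zeros. Write $\omega_S(x_1s)=c\,\pi(s)$ with $v(\pi)=0$, so that $v(c)\le|S|$. Define
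$$\mu_j=v(c)+(j+1)d_1,\qquad Z(S)=\Big\{0\le j\le3n:\ v\Big(\int_0^1\pi s^j\,ds\Big)>1-d_1\Big\}.$$
All moment indices used below are at most $3n$.

If $Z(S)$ contained $|S|$ elements, Lemma 3 would give $v(y_1/x_1-\theta)>1-d_1$ for some $\theta\in\Theta\cap(0,1)$, contrary to (10). Thus
$$|Z(S)|\le|S|-1.\tag{11}$$

Let $\chi$ be monic of degree $j$, with all zeros of depth greater than $1$; the zero $0$ is allowed. Let $I$ be either $\int_0^{x_1}\omega_S\chi$ or $\int_{x_2}^{x_1}\omega_S\chi$. Then $I/(cx_1^{j+1})$ differs from $\int_0^1\pi s^j\,ds$ by an element of valuation greater than $1-d_1$. Consequently,
$$v(I)\ge\mu_j,\qquad\text{and}\qquad v(I)\le\mu_j+1-d_1\le|S|+j+1\quad\text{if }j\notin Z(S).\tag{12}$$

*Step 2: a bound before the second function value.* Suppose that the first $i$ requests do not include $f(x_2)$, that their shallow nodes belong to $S$, and that they have $l$ deep nodes. Apply (A) to $\int_{x_1}^t\omega_S\chi$, where the zeros of $\chi$ are the deep nodes together with $j-l$ copies of $0$. By (12) and then (11),
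$$p_i\le|S|+j+1\quad(j\ge l,\ j\notin Z(S)),\qquad p_i\le2|S|+l.\tag{13}$$

*Step 3: a bound after the second function value.* Suppose that the first $i$ requests include $f(x_2)$. Let $S$ be their shallow nodes, $\lambda$ the number of their deep nodes, and $\Omega$ the monic polynomial whose zeros are all their derivative nodes. Put
$$B_j=\int_0^{x_2}\Omega t^j\,dt,\qquad C_j=\int_{x_2}^{x_1}\Omega t^j\,dt,\qquad\beta=d+\sum_{\Omega(y)=0}\min\{v(y),d\}.$$
Then $v(B_j)=\beta+jd+\sigma_j$ with $\sigma_j\ge0$.

Take $j<J$ with $\lambda+J\notin Z(S)$. The polynomial
$$g(t)=\int_{x_2}^t\Omega(s)\,(C_Js^j-C_js^J)\,ds\tag{14}$$
is invisible at time $i$, and $v(g)=\min\{v(C_j),v(C_J)\}$. By (12),
$$\Delta:=v(C_J)-v(g)\le(J-j)d_1+1-d_1\le J-j.$$
If $\sigma_j<(J-j)(d-1)$, the second term of $g(0)=C_jB_J-C_JB_j$ has strictly smaller valuation than the first. In that case (A) gives
$$p_i\le\beta+jd+\sigma_j+\Delta\le\beta+jd+\sigma_j+J-j.\tag{15}$$

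*Step 4: a first estimate for the whole run.* Suppose that the first $\tau$ requests have $\kappa\ge1$ shallow nodes and $l$ deep nodes. Of the $m=b-\kappa-l$ later derivative nodes, let $\kappa'$ be shallow and let $m'$ have depth exactly $d$. Put
$$X=2\kappa+l,\qquad Y=2m+l+1.$$
Then $d\le X$ by (13), and $X+Y=2b+1$. Any two integers with sum $2b+1$ have product at most $b(b+1)$.

Use Step 3 with $i=n$. After normalization, $\Omega(x_2s)$ reduces in the residue field to a power of $s$ times a nonzero polynomial of degree $m'$. Since Cauchy matrices are invertible, $\sigma_j=0$ for some $j\le m'$. As $d>1$, (15) yields
$$p_n\le\beta+m'd+J-m'\qquad(J>m',\ \lambda+J\notin Z(S)).\tag{16}$$
By (11), we can choose $J-m'\le\kappa+\kappa'$. Also $\beta\le\kappa+\kappa'+(l+m-\kappa'+1)d$. Hence
$$p_n\le2\kappa+2\kappa'+\big(Y-\kappa'-(m-m')\big)d,\qquad m-m'\ge\kappa'.\tag{17}$$

If $d\le X-1$, then (17) gives $p_n\le X+Yd\le(X-1)(Y+1)+1\le b^2+b+1$.

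If $m'<m$, then (17) and $X\ge2$ give $p_n\le X+2\kappa'+(Y-\kappa'-1)X\le XY$.

We may therefore assume that $d>X-1$, $m'=m$ and $\kappa'=0$. Now $S$ consists of the $\kappa$ early shallow nodes, and at time $n$ we have $\lambda=l+m$. Since $p_\tau>2\kappa+l-1$, (11) and (13) force
$$Z(S)=\{l,l+1,\dots,l+\kappa-2\}.\tag{18}$$
Thus $\lambda+J\notin Z(S)$ whenever $J\ge\kappa-1-m$. Put $\gamma=\max\{0,\kappa-m-2\}$. Since $XY=b(b+1)-(\kappa-m)(\kappa-m-1)$, we have
$$XY+\gamma+1\le b^2+b+1.\tag{19}$$

*Step 5: the case $l\ge1$.* By (18), $0\notin Z(S)$. Applying (13) just before the first deep node shows that this node has depth at most $\kappa+1$. Hence $\beta\le2\kappa+1+(l+m)d$. With $J=m+1+\gamma$, (16) gives
$$p_n\le(2\kappa+1)+(Y-1)d+1+\gamma\le XY+\gamma+1.$$
This suffices by (19).

*Step 6: the case $l=0$.* If $\kappa=1$ or $m=0$, then (17) gives $p_n\le4\kappa(m+1)=4b$. So let $\kappa\ge2$ and $m\ge1$. The last $m+1$ nodes all have depth $d$, and $2\kappa-1<d\le2\kappa$. We first show that
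$$p_{\tau+1}\le3\kappa.\tag{20}$$

If request $\tau+1$ is for a derivative, this follows from (13). Otherwise use Step 3 at time $\tau+1$, with $j=0$ and $J=\kappa-1$. At that time $\lambda=0$, $\sigma_0=0$, $\beta\le\kappa+d$ and $v(C_J)\le2\kappa$. By (A) at time $\tau$, every integral $\int_0^{x_1}\omega_St^r\,dt$ has valuation at least $d$. The same holds for every $B_r$, and hence for every $C_r$. Thus $\Delta\le2\kappa-d$, and (15) gives (20).

Return to time $n$, where $\beta\le\kappa+(m+1)d$. Put $\sigma=3\kappa-d>0$, and suppose first that $\sigma<d-1$. We claim that $\sigma_j\le\sigma$ for some $j<m$.

Suppose not. Let $\pi(s)=\prod(s-z/x_2)$, where $z$ runs over the $m$ deep nodes. The coefficients of $\omega_S(x_2s)/\omega_S(0)-1$ have valuation at least $d-1>\sigma$. Hence $v(\int_0^1\pi s^j\,ds)>\sigma$ for all $j<m$. Lemma 3 gives distinct $\theta_z\in\Theta\cap(0,1)$ with
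$$v(z-\theta_zx_2)>d+\sigma=3\kappa.$$
Put also $\theta_{x_2}=1$. For $t=t_{\tau+1}$ and $t'=t_{\tau+2}$ we obtain $v(\theta_{t'}t-\theta_tt')>3\kappa$, contrary to (B) and (20). This proves the claim.

With this $j$ and $J=m+\gamma$, (15) gives
$$p_n\le\beta+(m-1)d+\sigma+1+\gamma\le4\kappa+(2m-1)d+1+\gamma\le XY+\gamma+1,$$
which again suffices by (19).

It remains to treat $\sigma\ge d-1$. Then $2\kappa-1<d\le(3\kappa+1)/2$, so $\kappa=2$, $d\le7/2$ and $b=m+2$. If $m\ge2$, then (16) with $J=m+1$ gives
$$p_n\le3+(2m+1)d\le7m+\tfrac{13}2\le m^2+5m+7=b^2+b+1.$$

If $m=1$, then $n=5$, and $p_4\le6$ by (20). Take $g$ from (14) with $j=0$ and $J=1$. Since $C_1\ne0$, it is a constant multiple of $g_*$. By (B), its zeros have depth at most $6$, so $v(g'(0)/g(0))\ge-6$. Also $v(g'(0))-v(g)=v(\Omega(0))+\Delta\le3+d$. Hence (A) gives $p_5\le9+d<13$. □

## 7. Comparison of Orders and Efficiency

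Table 1 compares Theorem 5 with the bounds that follow from [4] and [7]. All entries are proved orders or bounds; no numerical experiments are reported.

**Table 1.** Orders with two values of $f$ and $b$ values of $f'$.

| $b$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Method (1) | 6 | – | – | – | – |
| Two steps of Brent's methods | 4 | 8 | 16 | 24 | 36 |
| **Maximal order $P(2,b)$** | **8** | **13** | **21** | **31** | **43** |
| Kung–Traub bound | 8 | 16 | 32 | 64 | 128 |

**Example 1.** For $b=3$, the nodes can be given in closed form:
$$\begin{aligned}
y&=x-\frac23\frac{f(x)}{f'(x)},&u&=x-\frac{3f'(y)+f'(x)}{6f'(y)-2f'(x)}\,\frac{f(x)}{f'(x)},\\
w&=u-\frac{f(u)}{f'(x)+(u-x)f'[x,y]},&z&=\frac{u+w}2.
\end{aligned}$$
Here $u$ is Jarratt's iterate and $w$ is the sixth-order iterate of Kou and Li. Return the zero nearest to $u$ of the polynomial of degree at most four that matches $f(x),f'(x),f'(y),f(u),f'(z)$.

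In the notation of the proof of Theorem 3, $h=O(e^4)$ and $w-\psi=O(e^2h)$. Hence $B_0=O(e^4h^2+eh^3)=O(e^{12})$, and $B_j=O(e^{14})$ for $j\ge1$. The estimates for $C_j$ are unchanged, so $\Lambda((t-u)^j)=O(e^{13})$ for every $j$. One additional derivative value thus raises the order from six to the maximal value thirteen.

Theorem 4 also determines the best efficiency index, asymptotically, when derivatives are cheap.

**Corollary 1.** *Suppose that a value of $f$ costs $1$, a value of $f'$ costs $1/N$, and other operations are free. Then*
$$\sup_{a\ge1,\ b\ge0}P(a,b)^{1/(a+b/N)}\sim\frac{2N}{\exp(1)\ln N}\qquad(N\to\infty).$$

**Proof.** By Theorem 4, the logarithm of the left side is at most $L=\max_{t\ge0}\ln(2t+2)/(1+t/N)$. For large $N$, the maximizer satisfies $t+1=N/L$, so $L+1-L/N=\ln(2N/L)$. Thus $L\sim\ln N$, $t\to\infty$, and $\exp L$ has the stated asymptotic form. Theorem 2 with $a=1$ and $b=\lfloor t\rfloor$, which is Brent's case, attains $L-o(1)$. □

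## 8. Conclusions

For deterministic methods without memory at simple roots, two function values and $b\ge3$ first-derivative values yield order $b^2+b+1$, and no choice of adaptive rules yields more. With the evaluation counts of the sixth-order method (1), the maximal order is eight. For each fixed $a\ge3$ we have determined the leading term $(2b/a)^a$ of the maximal order, but not its exact value.
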